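# The Price of Damping in the Inexact Uzawa Method with Variable Relaxation Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Uzawa method of Hu and Zou computes two relaxation parameters by line-search formulas and multiplies the second by a damping factor. In the known estimates, the iteration count is inversely proportional to this factor. We show that damping costs only an additive term. Consider a symmetric saddle-point system with zero (2,2) block. Let the preconditioned (1,1) block have its spectrum in $[\lambda,\lambda_0]$ with $\lambda\ge1$, put $\kappa_1=\lambda_0/\lambda$, and let $\kappa_2$ bound the condition number of the preconditioned approximate Schur complement. With the original damping rule, the asymptotic number of iterations per digit has worst-case order exactly $\kappa_1^2\kappa_2+\lambda_0^2$. The known bound is $O(\lambda_0^2\kappa_2)$. Matching upper and lower bounds are also proved for sufficiently small proportional or constant damping factors. The lower bound comes from a self-sustained oscillation of the iterates.

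**Key words.** saddle-point problem, inexact Uzawa method, damping, worst-case convergence rate, limit cycle

**AMS subject classifications.** 65F10, 65F08

## 1. Introduction

We are concerned with the iterative solution of

$$\begin{pmatrix}A&B\\B^t&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

where $A\in R^{n\times n}$ is symmetric positive definite and $B\in R^{n\times m}$ has full column rank. Such systems come from mixed finite element methods and from constrained minimization. Given symmetric positive definite preconditioners $\hat A$ and $\hat C$, we denote the exact and the approximate Schur complement by

$$C=B^tA^{-1}B,\qquad H=B^t\hat A^{-1}B.$$

Throughout the paper we assume that

$$\lambda\hat A\le A\le\lambda_0\hat A,\qquad\lambda\ge1,\qquad\operatorname{cond}(\hat C^{-1}H)\le\kappa_2,\tag{1.2}$$

and we set $\kappa_1=\lambda_0/\lambda$ and $\beta=(\kappa_2-1)/(\kappa_2+1)$.

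Inexact Uzawa methods with fixed parameters are well understood [2], [3], [5], [12], but they need both preconditioners to be suitably scaled. Hu and Zou [6] removed the need to scale $\hat C$ by using the iteration

$$x_{i+1}=x_i+\omega_i\hat A^{-1}(f-Ax_i-By_i),\qquad y_{i+1}=y_i+\theta_i\tau_i\hat C^{-1}(B^tx_{i+1}-g).$$

Here $\omega_i$ and $\tau_i$ are computed from the residuals, and $\theta_i$ is a damping factor. Under (1.2), their estimate guarantees one digit of accuracy in $O(\lambda_0^2\kappa_2)$ iterations. Nonlinear variants followed in [7], [8]. Ito, Xiang, and Zou [9] refined the analysis and allowed a nonzero (2,2) block. For (1.1) with a sufficiently small damping factor $\theta$, their estimate gives $O(\lambda_0\kappa_2/\theta)$ iterations per digit.

These bounds make caution look expensive. Halving $\theta$ doubles them. Halving $\hat A$, in order to be sure that $\lambda\ge1$, multiplies the bound of [6] by four. Yet in the Stokes experiment of [6, Table 4.1], which does not enforce $\lambda\ge 1$, dividing $\theta_i$ by four raises the count only from about 36 to 46. This suggests the question studied here: what do damping and a conservative scaling of $\hat A$ really cost?

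For the original algorithm under (1.2), we prove that the worst-case asymptotic number of iterations per digit lies between two absolute multiples of

$$\kappa_1^2\kappa_2+\lambda_0^2.$$

For $\theta_i=c\,\omega_i$ or $\theta_i=c/\lambda_0$ with $0<c\le1/2$, the second term becomes $\lambda_0^2/c$ and the first is unchanged. Thus the term containing $\kappa_2$ depends neither on $c$ nor on the scaling of $\hat A$. We know of no earlier estimate with this property, and of no earlier lower bound that accounts for the inexact inner step.

When $\hat A$ is a multiple of $A$, the method reduces to relaxed steepest descent for the Schur complement. Under-relaxation is known to perform better there than its one-step bound predicts; see Raydan and Svaiter [11] and Chehab, Kemlin, Raydan, and Saad [4]. In this special case we find the worst-case factor exactly, provided the damping is not too strong.

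Section 2 recalls the algorithm and states the results. The upper bounds are proved in section 3. Section 4 constructs the examples that give the lower bounds.

## 2. Algorithm and main results

We first explain why a small damping factor need not slow the iteration down. Suppose that $\hat A=A$, $\hat C=I$, and $\theta_i=\theta\le1$. The Schur complement residuals then satisfy $g_{i+1}=(I-t_iC)g_i$ with $t_i(Cg_i,g_i)=\theta\|g_i\|^2$. Hence

$$\|g_{i+1}\|^2\le\big(1-2\theta+\theta\,t_i\|C\|\big)\|g_i\|^2.$$

If $t_i\ge1/\|C\|$, the step is as long as an undamped step is guaranteed to be, and the energy error falls at a rate independent of $\theta$. Otherwise $\|g_i\|^2$ falls by the factor $1-\theta$, which is independent of $\kappa_2$. So the residual should be followed together with the energy error. For $\hat A\ne A$ we shall need a residual norm adapted to the two matrices $C$ and $H$, which need not commute.

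**Algorithm 2.1** (Hu and Zou [6]). Choose $x_0$ and $y_0$. For $i=0,1,\dots$, perform two steps.

*Step 1.* With $f_i=f-Ax_i-By_i$ and $r_i=\hat A^{-1}f_i$, put

$$\omega_i=\frac{(f_i,r_i)}{(Ar_i,r_i)},\qquad x_{i+1}=x_i+\omega_ir_i.$$

*Step 2.* With $g_i=B^tx_{i+1}-g$ and $d_i=\hat C^{-1}g_i$, put

$$\tau_i=\frac{(g_i,d_i)}{(Hd_i,d_i)},\qquad y_{i+1}=y_i+\theta_i\tau_id_i.$$

If $f_i$ or $g_i$ vanishes, we evaluate the corresponding quotient at an arbitrary nonzero vector, whereas [6] sets it equal to one. With this convention, $1/\lambda_0\le\omega_i\le1/\lambda$ for every $i$.

We consider damping factors that satisfy, for some $c\in(0,1)$,

$$\frac c{2\lambda_0}\le\theta_i\le c\,\omega_i.\tag{2.1}$$

This covers the following three rules.

- **(R1)** $\theta_i=(1-\sqrt{1-\omega_i})/2$, the rule of [6]. For this rule we always take $c=1/2$.
- **(R2)** $\theta_i=c\,\omega_i$, as in the experiments of [6].
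- **(R3)** $\theta_i=c/\lambda_0$, constant damping as in [9].

Write $\|v\|_G^2=(Gv,v)$. We measure the error by

$$E_i=\big(\|f_i\|_{A^{-1}}^2+\|y-y_i\|_C^2\big)^{1/2},$$

so that $\|x-x_i\|_A\le\sqrt2E_i$. For a given rule, let $\rho_*$ be the supremum of $\limsup_iE_i^{1/i}$ over all initial guesses and all systems and preconditioners, of any size, that satisfy (1.2).

**Theorem 2.1.** *Assume (1.2) and (2.1), and put*

$$T=\frac{30\,\kappa_1^2\kappa_2}{1-c}+\frac{2\lambda_0^2}c,\qquad k=\frac{5c}{(1-c)\lambda^2}.$$

*Then*

$$E_i^2\le\big(1+\max\{k,k^{-1}\}\big)(1-1/T)^iE_0^2,\qquad i=0,1,\dots.$$

**Theorem 2.2.** *There is an absolute constant $K$ with the following property. Let $1\le\lambda\le\lambda_0$, $\kappa_2\ge1$, and $0<c\le1/2$. For each of the rules (R1)–(R3),*

$$\frac1K\Big(\kappa_1^2\kappa_2+\frac{\lambda_0^2}c\Big)\le\frac1{1-\rho_*}\le120\Big(\kappa_1^2\kappa_2+\frac{\lambda_0^2}c\Big).\tag{2.2}$$

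*If $\kappa_1\ge K$ and $c\kappa_2\ge K\lambda^2$, the lower bound is realized by a system with $n=6$ and $m=3$. For (R1) and (R2), it is then realized on a nonempty open set of initial guesses.*

**Theorem 2.3.** *Let $\lambda=\lambda_0$, and let $\theta_i=\theta$ be constant with $\vartheta=\theta/\lambda_0\in(0,1]$. Then*

$$\max\{\beta,1-\vartheta\}\le\rho_*\le\max\{\beta,\sqrt{1-\vartheta}\}.$$

*In particular, if $\vartheta\ge1-\beta^2$, then $\rho_*=\beta$, the factor of undamped steepest descent.*

*Remark 2.1.* Start from a preconditioner with $\lambda=1$ and replace $\hat A$ by $s\hat A$, $0<s\le1$. By (2.2), the worst-case count for (R1) has order $\kappa_1^2(\kappa_2+s^{-2})$. The insensitivity to the scaling of $\hat A$ described in [6] therefore holds, in order of magnitude, for $\kappa_2^{-1/2}\le s\le1$. It fails for much smaller $s$.

*Remark 2.2.* For $\hat A=A$, rule (R1) takes half of the steepest descent step. By Theorem 2.3, this halving leaves the worst-case asymptotic factor unchanged when $\kappa_2\ge3+2\sqrt2$.

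*Remark 2.3.* For small $\omega_i$, condition (2.1) allows factors almost four times as large as (R1). The endpoint $c=1$ is not covered. The lower bound in (2.2) concerns the three stated rules, not every sequence satisfying (2.1), and we have not computed $K$.

## 3. Analysis of the convergence rate

The iterates do not change when $\hat C$ is multiplied by a positive constant. After such a scaling and an affine change of variables, we may assume that $\hat A=I$, $\hat C=I$, $f=0$, $g=0$, and

$$\lambda I\le A\le\lambda_0I,\qquad\kappa_2^{-1}I\le H\le I,\qquad H\le\lambda_0C.\tag{3.1}$$

Introduce

$$t_i=\theta_i\tau_i,\qquad\tilde f_i=(I-\omega_iA)f_i,\qquad z_i=-t_iBg_i,\qquad D_i=t_i\|g_i\|^2.$$

Since $\tilde f_i=-Ax_{i+1}-By_i$, we have

$$f_{i+1}=\tilde f_i+z_i,\qquad Cy_i=-g_i-B^tA^{-1}\tilde f_i.\tag{3.2}$$

The definitions of $\omega_i$ and $\tau_i$ give

$$(\tilde f_i,f_i)=0,\qquad t_i(Hg_i,g_i)=\theta_i\|g_i\|^2,\qquad\|z_i\|^2=\theta_iD_i.\tag{3.3}$$

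Our first lemma provides an energy whose decrease is proportional to the step length $t_i$.

**Lemma 3.1.** *Under (2.1), the quantity $V_i=\|A^{-1}f_i\|^2+\|y_i\|_C^2$ satisfies*

$$V_{i+1}\le V_i-2(1-c)D_i.$$

*Proof.* We drop the index $i$. In the polynomial identity

$$(1-\omega)-(1+\omega)(1-s)^2=s^2(1-s)+(s-\omega)(s^2-2s+2),$$

substitute $s=\omega A$ and evaluate the quadratic forms at $A^{-1}f$. The first term on the right gives $\omega^2(\tilde f,f)=0$. The second is nonnegative because $A\ge I$. Thus

$$(1+\omega)\|A^{-1}\tilde f\|^2\le(1-\omega)\|A^{-1}f\|^2.\tag{3.4}$$

By (3.2),

$$\|y+tg\|_C^2=\|y\|_C^2-2D+2(A^{-1}\tilde f,z)+(A^{-1}z,z).$$

Adding $\|A^{-1}(\tilde f+z)\|^2$ and using $A\ge I$ again, we obtain

$$V_{i+1}-V_i\le-2D+4\|A^{-1}\tilde f\|\,\|z\|+2\|z\|^2+\|A^{-1}\tilde f\|^2-\|A^{-1}f\|^2.$$

If $\omega<1$, we insert

$$4\|A^{-1}\tilde f\|\,\|z\|\le\frac{2\omega}{1-\omega}\|A^{-1}\tilde f\|^2+\frac{2(1-\omega)}\omega\|z\|^2$$

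and apply (3.4). This gives $V_{i+1}-V_i\le-2D+2\|z\|^2/\omega$. If $\omega=1$, then $\tilde f=0$ by (3.4), and the same bound holds. Finally, $\|z\|^2=\theta D\le c\omega D$. □

The residual norm announced in section 2 is defined by a Lyapunov equation.

**Lemma 3.2.** *There is a symmetric positive definite matrix $X$ such that*

$$XC+CX=2H,\qquad X\le\lambda_0I,\qquad X\le C^{-1}.$$

*Moreover,*

$$\Pi:=A^{-1}BXB^tA^{-1}\le A^{-1}BC^{-1}B^tA^{-1}\le A^{-1}.\tag{3.5}$$

*Proof.* The classical solution of the equation is $X=2\int_0^\infty e^{-sC}He^{-sC}\,ds$. The two bounds on $X$ follow by inserting $H\le\lambda_0C$ and $H\le I$ into the integral. The last inequality in (3.5) holds because $A^{-1/2}BC^{-1}B^tA^{-1/2}$ is an orthogonal projection. □

Set $F_i=\|f_i\|^2_{A^{-1}}$ and $W_i=\|Cy_i\|_X^2$. The next lemma shows that their sum decreases unless $t_i$ is large. The essential point is that the coefficient of $D_i$ contains the factor $c/\lambda^2$.

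**Lemma 3.3.** *Under (2.1), with $q=c/\lambda^2$,*

$$F_{i+1}+W_{i+1}\le F_i+W_i-\frac{F_i}{2\kappa_1}-\frac c{\lambda_0}\|g_i\|^2+10qD_i.$$

*Proof.* Drop the index $i$ and put

$$\nu=\lambda\omega F,\qquad Z=\|z\|_{A^{-1}}^2,\qquad J=2\sqrt{FZ}+Z.$$

The choice of $\omega$ gives $\|\tilde f\|^2_{A^{-1}}=F-\omega\|f\|^2\le F-\nu$. Therefore

$$F_{i+1}\le F-\nu+J.$$

Next, $(Xg,Cg)=(Hg,g)$ by Lemma 3.2, and $tCg=-B^tA^{-1}z$. Using (3.2), (3.3), and (3.5), we find

$$\begin{aligned}W_{i+1}-W&=2t(XCy,Cg)+t^2(XCg,Cg)\\&=-2\theta\|g\|^2+2(\Pi\tilde f,z)+(\Pi z,z)\le-2\theta\|g\|^2+J.\end{aligned}$$

Now $Z\le\theta D/\lambda\le q\lambda\omega D$. Hence $FZ\le q\nu D$, and $Z\le qD$ because $\lambda\omega\le1$. It follows that

$$2J\le4\sqrt{q\nu D}+2qD\le\nu/2+10qD.$$

It remains to add the two estimates and to use $\nu\ge F/\kappa_1$ and $2\theta\ge c/\lambda_0$. □

*Proof of Theorem 2.1.* Let $\Phi_i=F_i+W_i+kV_i$. Since $2(1-c)k=10q$, Lemmas 3.1 and 3.3 give

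$$\Phi_{i+1}\le\Phi_i-\frac{F_i}{2\kappa_1}-\frac c{\lambda_0}\|g_i\|^2.\tag{3.6}$$

By (3.1), $C^{-1}\le\lambda_0\kappa_2I$. Thus (3.2) and Lemma 3.2 yield

$$W_i\le2\lambda_0\|g_i\|^2+2F_i,\qquad\|y_i\|_C^2\le2\lambda_0\kappa_2\|g_i\|^2+2F_i.$$

As $\|A^{-1}f_i\|^2\le F_i$, we conclude that

$$\Phi_i\le3(1+k)F_i+2\lambda_0(1+k\kappa_2)\|g_i\|^2.$$

The ratios of these coefficients to those in (3.6) satisfy

$$6(1+k)\kappa_1\le\frac{30\kappa_1}{1-c}\le T,\qquad\frac{2\lambda_0^2(1+k\kappa_2)}c=\frac{2\lambda_0^2}c+\frac{10\kappa_1^2\kappa_2}{1-c}\le T.$$

Therefore $\Phi_{i+1}\le(1-1/T)\Phi_i$. Finally, $W_i\le\|y_i\|_C^2$ implies

$$\min\{1,k\}E_i^2\le\Phi_i\le(1+k)E_i^2,$$

and the theorem follows. □

When the inner step is exact, the relative weight of energy and residual can be chosen optimally.

*Proof of the upper bound in Theorem 2.3.* Here $A=\lambda_0I$, so that $\tilde f_i=0$, $g_i=-Cy_i$, and

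$$g_{i+1}=(I-t_iC)g_i,\qquad t_i(Cg_i,g_i)=\vartheta\|g_i\|^2.\tag{3.7}$$

Fix $\rho$ with $\max\{\beta,\sqrt{1-\vartheta}\}<\rho<1$. Enclose the spectrum of $C$ in an interval $[a,b]$ with $(b-a)/(b+a)=\rho$. Put

$$t_*=\frac2{a+b},\qquad w=\frac{2(1-\vartheta)}{(a+b)(\vartheta-1+\rho^2)}\ge0,\qquad\Psi_i=\|y_i\|_C^2+w\|g_i\|^2,$$

and note that $1-\rho^2=abt_*^2$.

If $g_i=0$, there is nothing to prove. Otherwise normalize $\|g_i\|=1$ and write $t=t_i$. From $(C-aI)(C-bI)\le0$ we get

$$\|Cg_i\|^2\le(a+b)\frac\vartheta t-ab,\qquad\|y_i\|_C^2\le\frac{a+b-\vartheta/t}{ab}.$$

Also $\|y_{i+1}\|_C^2=\|y_i\|_C^2-(2-\vartheta)t$. Consequently

$$\Psi_{i+1}-\rho^2\Psi_i\le t_*^2\Big(a+b-\frac\vartheta t\Big)-(2-\vartheta)t+w\big(1-\rho^2-2\vartheta+(a+b)\vartheta t-abt^2\big).$$

The right-hand side is concave for $t>0$ and vanishes at $t_*$. By the choice of $w$, its derivative also vanishes there. Hence $\Psi_{i+1}\le\rho^2\Psi_i$. Since $F_{i+1}=\|y_{i+1}-y_i\|_C^2$, we obtain $E_i=O(\rho^i)$. □

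## 4. Examples of slow convergence

In both examples $\hat A=I$, $\hat C=I$, and the exact solution is zero. We no longer normalize $H\le I$.

The first example is the damped version of the classical two-cycle of steepest descent [1]; compare [4].

*Proof of the lower bound in Theorem 2.3.* Let $n=m=2$ and $A=\lambda_0I$. Choose $B$ so that $C=\operatorname{diag}(1,\kappa_2)$. If $g_0$ is an eigenvector, (3.7) gives the factor $1-\vartheta$.

If $1-\vartheta<\beta$, the number $\vartheta(1+\kappa_2)/2$ lies in $[1,\kappa_2]$. Choose $g_0$ with this Rayleigh quotient. Then $t_0=2/(1+\kappa_2)$, and the two components are multiplied by $\beta$ and $-\beta$. The Rayleigh quotient is unchanged, so the same happens at every step. □

The second example must keep $\tau_i$ small forever, although the error is dominated by a slowly decaying component. That component will fix the numerator of $\tau_i$. Two other components will rotate and keep the denominator large. Their motion is described by the following lemma, which we prove by Poincaré's continuation method.

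**Lemma 4.1.** *For every sufficiently small $\varepsilon>0$, the system*

$$u'=v,\qquad v'=-\varepsilon v-\frac{Mu}{\|u\|^2},\qquad M=\begin{pmatrix}1&-\varepsilon\\-4\varepsilon&1\end{pmatrix},\tag{4.1}$$

*has a periodic orbit $\Gamma\subset R^4$ on which $u\ne0$ and $v\ne0$. Its three nontrivial Floquet multipliers lie in the open unit disk.*

*Proof.* Write $u=R(\cos\phi,\sin\phi)$ and $\ell=R^2\phi'$. Then

$$R''=\frac{\ell^2}{R^3}-\frac{1-5\varepsilon\cos\phi\sin\phi}R-\varepsilon R',\qquad\ell'=\varepsilon(4\cos^2\phi-\sin^2\phi-\ell).$$

For $\varepsilon=0$, each circle $R=\ell>0$ is a solution of period $2\pi\ell$. Small radial oscillations about it have frequency $\sqrt2/\ell$.

Use the coordinates $p=(R-\ell,R')$ and $\ell$. Near $(p,\ell,\varepsilon)=(0,3/2,0)$, the return map from $\phi=0$ to $\phi=2\pi$ has the form

$$(p,\ell)\mapsto\big(P(p,\ell,\varepsilon),\ \ell+\varepsilon Q(p,\ell,\varepsilon)\big),$$

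where $P$ and $Q$ are smooth and

$$P(0,\ell,0)=0,\qquad Q(0,\ell,0)=2\pi\ell\,(3/2-\ell).$$

At $(0,3/2,0)$, the matrix $P_p$ has the nonreal eigenvalues $e^{\pm2\sqrt2\pi\mathrm i}$, while $P_\ell=0$ and $Q_\ell=-3\pi$. The implicit function theorem therefore solves $P=p$, $Q=0$ for small $\varepsilon$. The resulting orbit is $O(\varepsilon)$-close to the circular one and has period $3\pi+O(\varepsilon)$.

At this fixed point, both off-diagonal blocks of the Jacobian of the return map are $O(\varepsilon)$. So one multiplier equals $1-3\pi\varepsilon+O(\varepsilon^2)$, and the other two are complex conjugates. The vector field (4.1) has divergence $-2\varepsilon$. By Liouville's formula, the product of the three multipliers is $1-6\pi\varepsilon+O(\varepsilon^2)$. The conjugate pair thus has squared modulus $1-3\pi\varepsilon+O(\varepsilon^2)<1$. □

Fix such an $\varepsilon<1/4$, and fix a compact neighborhood $\mathcal K$ of $\Gamma$ on which $u\ne0$ and $v\ne0$. From now on, the constants in $O(\cdot)$ depend only on these choices and are therefore absolute.

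Let

$$G=\begin{pmatrix}1&-2\varepsilon\\-2\varepsilon&1\end{pmatrix},\qquad H_1=\begin{pmatrix}4&0\\0&16\end{pmatrix},\qquad B_1=G^{1/2},\qquad B_2=(H_1-G)^{1/2}.$$

Then $M=H_1^{1/2}GH_1^{-1/2}$. The nonsymmetry of $M$, which drives the rotation in (4.1), arises because $G$ and $H_1$ do not commute.

Split $x=(x^{(1)},x^{(2)},x^{(3)})\in R^2\times R^3\times R$, and split the residual $f_i$ in the same way. Write $y=(\eta,\zeta)\in R^2\times R$. For a number $\lambda_1\ge\lambda$ to be chosen later, define

$$A=\operatorname{diag}\big(\lambda_1I_2,\tfrac12\lambda_0I_3,\lambda_0\big),\qquad By=\big(B_1\eta,\ (B_2\eta,\sigma\zeta),\ 0\big),\qquad\sigma=\frac4{\sqrt{\kappa_2}}.\tag{4.2}$$

Thus $H=\operatorname{diag}(4,16,16/\kappa_2)$. Let $c_0=c$ for (R2), and $c_0=c/2$ for (R1) and (R3). The small parameters of the construction are

$$\delta=\frac{\lambda_1}{\lambda_0},\qquad q_1=\frac{c_0}{\lambda_1^2},\qquad\chi=\delta^{1/2}+q_1+\frac1{q_1\kappa_2}.$$

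If $\chi\le1/2$, then $\delta\le1/4$ and $\kappa_2\ge4$, so (1.2) holds.

The quantities $x^{(1)},f^{(1)},f^{(2)},f^{(3)},\zeta$ are linear coordinates for the state $(x,y)$, because

$$\eta=-B_1^{-1}(f^{(1)}+\lambda_1x^{(1)}).$$

For $\zeta>0$, set $\gamma=2\sigma^2\zeta/\lambda_0$, $a=\varepsilon\sqrt{q_1}\,\gamma$, and $S=H_1^{1/2}B_1$. We use the normalized variables

$$u=\frac{Sx^{(1)}}a,\qquad v=\frac{\varepsilon Sf^{(1)}}{\lambda_1a},\qquad h=\log\frac{|f^{(3)}|}{\|f^{(1)}\|},\qquad w=\frac{f^{(2)}}{\delta^{3/4}\lambda_1a}.$$

A state is called *regular* if $\zeta>0$, $(u,v)\in\mathcal K$, $|h|\le1/4$, and $\|w\|\le1$. Finally, let

$$\psi(u,v)=-\frac{(S^{-1}v,S^{-1}Mu)}{\|u\|^2\|S^{-1}v\|^2}.$$

**Lemma 4.2.** *If $\chi$ is sufficiently small, one iteration from a regular state gives a state with $\|w_+\|\le1$ and*

$$\zeta_+=\big(1-O(\delta^2/\kappa_2)\big)\zeta,\tag{4.3}$$

$$\begin{aligned}u_+&=u+\Delta v+O(\delta\chi),\\v_+&=v-\varepsilon\Delta v-\Delta'Mu/\|u\|^2+O(\delta\chi),\\h_+&=-h-\Delta'\psi(u,v)+O(\delta\chi).\end{aligned}\tag{4.4}$$

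*Here $\Delta=\delta(1+e^{-2h})/\varepsilon$. We have $\Delta'=\Delta$ for (R1) and (R2), and $\Delta'=2\delta/\varepsilon$ for (R3).*

*Proof.* In a regular state, $\|f^{(1)}\|$ lies between two positive multiples of $\lambda_1a$, and $\eta=O(\lambda_1a)$. In particular $\|f^{(2)}\|^2/\|f^{(1)}\|^2=O(\delta^{3/2})$, whence

$$\omega\lambda_0=\frac{1+e^{2h}}{\delta+e^{2h}}+O(\delta^{3/2}).$$

It follows that $\omega\lambda_1=\varepsilon\Delta+O(\delta^2)$ and $|1-\omega\lambda_0/2|\le1/2$. It also follows that

$$1-\omega\lambda_1=\frac{(1-\delta)e^{2h}}{\delta+e^{2h}}+O(\delta^{3/2}),\qquad1-\omega\lambda_0=-\frac{1-\delta}{\delta+e^{2h}}+O(\delta^{3/2}).$$

Consequently

$$\log\big(|\tilde f^{(3)}|/\|\tilde f^{(1)}\|\big)=-h+O(\delta^{3/2}).\tag{4.5}$$

Write the second residual $B^tx_+$ as $(g_\eta,g_\zeta)\in R^2\times R$. We have

$$x_+^{(1)}=x^{(1)}+O(\delta a),\qquad x_+^{(2)}=-\frac2{\lambda_0}\big(\tilde f^{(2)}+(B_2\eta,\sigma\zeta)\big).$$

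Since $a\le\gamma$ and $\sigma\le2$, this gives

$$H_1^{1/2}g_\eta=a\big(u+O(\delta)\big),\qquad g_\zeta=-\gamma\big(1+O(\delta)\big).$$

Using $a^2/\gamma^2=\varepsilon^2q_1$ and $\sigma^2\gamma^2/a^2=16/(\varepsilon^2q_1\kappa_2)$, we obtain

$$\tau=\frac{\|g_\eta\|^2+g_\zeta^2}{(H_1g_\eta,g_\eta)+\sigma^2g_\zeta^2}=\frac{1+O(\chi)}{\varepsilon^2q_1\|u\|^2}.$$

Each of the three rules has $\theta=\varepsilon q_1\lambda_1\Delta'(1+O(\delta))$. For (R1), this uses $\theta=\frac\omega4(1+O(\omega))$ and $\omega=O(\delta)$, the latter because $\lambda_1\ge1$. Hence

$$t=\theta\tau=\frac{\lambda_1\Delta'}{\varepsilon\|u\|^2}\big(1+O(\chi)\big)=O(\lambda_1\delta).\tag{4.6}$$

Now $\zeta_+=\zeta+tg_\zeta$ gives (4.3), and so $a_+/a=1+O(\delta^2)$. The first two relations in (4.4) follow from (4.6) and

$$x_+^{(1)}=x^{(1)}+\omega f^{(1)},\qquad f_+^{(1)}=\tilde f^{(1)}-tB_1g_\eta,\qquad SB_1g_\eta=a\big(Mu+O(\delta)\big).$$

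The same formulas show that

$$\log\big(\|f_+^{(1)}\|/\|\tilde f^{(1)}\|\big)=\Delta'\psi(u,v)+O(\delta\chi).$$

Together with $f_+^{(3)}=\tilde f^{(3)}$ and (4.5), this proves the third relation.

Finally, $f_+^{(2)}=\tilde f^{(2)}-t(B_2g_\eta,\sigma g_\zeta)$, and the last term is $O(\lambda_1\delta a)$. Thus $\|w_+\|\le1/2+O(\delta^{1/4})\le1$. □

Relation (4.3) is the slow decay we are looking for. It remains to keep the state regular for all time.

**Lemma 4.3.** *There are absolute constants $K_0,K_1\ge1$ with the following property. If $\kappa_1\ge K_1$ and $c\kappa_2\ge K_1\lambda^2$, then for some $\lambda_1\in[K_0\lambda,4K_0\lambda]$, Lemma 4.2 applies and Algorithm 2.1 has a run for (4.2) in which every state is regular. For (R1) and (R2), the initial states of such runs contain a nonempty open set.*

*Proof.* For $\lambda_1$ in the stated interval,

$$\chi\le(4K_0/K_1)^{1/2}+K_0^{-2}+32K_0^2/K_1.$$

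By choosing first $K_0$ and then $K_1$, we can therefore ensure $\chi\le\chi_0$ for any prescribed absolute constant $\chi_0>0$.

*Rules (R1) and (R2).* Take $\lambda_1=K_0\lambda$ and write $\xi=(u,v,h)$. Let $\mathcal N$ be a compact neighborhood of $\Gamma\times\{0\}$ inside the interior of $\mathcal K\times[-1/4,1/4]$. If a regular state has $\xi_i\in\mathcal N$ and $\chi_0$ is small, the next state is regular by Lemma 4.2. Applying the lemma twice, we find

$$\Delta_i+\Delta_{i+1}=\frac{4\delta}\varepsilon\cosh^2h_i+O(\delta^2),\qquad\Delta_i-\Delta_{i+1}=-\frac{2\delta}\varepsilon\sinh2h_i+O(\delta^2).$$

Hence

$$\xi_{i+2}=\xi_i+\frac{4\delta}\varepsilon\cosh^2h_i\,\big(\mathcal F(\xi_i)+O(\chi)\big),\tag{4.7}$$

where $\mathcal F$ is the vector field (4.1) extended by the equation $h'=-\psi(u,v)\tanh h$.

Along solutions of (4.1), $\psi=\varepsilon+(\log\|S^{-1}v\|)'$. So $\psi$ has mean value $\varepsilon$ on $\Gamma$, and the additional Floquet multiplier lies in $(0,1)$. Thus $\Gamma\times\{0\}$ is an asymptotically stable orbit of $\mathcal F$.

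We conclude by the standard argument for discretized attracting sets (cf. [10]). Choose $\varrho>0$ and $s_1>0$ so that all trajectories starting within distance $\varrho$ of this orbit stay in a fixed compact subset of the interior of $\mathcal N$, and lie within $\varrho/2$ of the orbit at all times $s\ge s_1$. Equation (4.7) is a perturbed Euler scheme. By the discrete Gronwall inequality, it follows such a trajectory with error $O(\chi_0)$ on $[0,s_1+1]$.

For small $\chi_0$, the even iterates therefore remain in $\mathcal N$, and they are again within $\varrho$ of the orbit when the elapsed time first exceeds $s_1$. Repeating the argument proves regularity for all $i$. This applies to every initial state with $\zeta>0$, $\|w\|<1$, and $\xi$ at distance less than $\varrho$ from the orbit. These states form a nonempty open set.

*Rule (R3).* Now $h$ has no restoring term, and we construct a periodic run instead. Let $\varphi_s$ be the flow of (4.1), let $s_0$ be the period of $\Gamma$, and let $\Sigma$ be a hyperplane transversal to $\Gamma$ at a point $p_*$. By Lemma 4.1, the map $\Xi(p,s)=\varphi_s(p)-p$ on $\Sigma\times R$ has an invertible derivative $L$ at $(p_*,s_0)$.

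Choose a closed ball $\mathcal B$ about $(p_*,s_0)$, of radius $\varrho\le s_0/3$, so small that two conditions hold. First, $\mathrm{id}-L^{-1}\Xi$ maps $\mathcal B$ into the concentric ball of radius $\varrho/2$. Second, for $(p,s)\in\mathcal B$, the trajectory from $p$ stays in the interior of $\mathcal K$ up to time $s$.

For an odd integer $N$, let $\lambda_1$ depend on $s$ through $\delta=\varepsilon s/(2N)$, so that $N\Delta'=s$. On $\mathcal B$, the number $s$ varies by at most a factor of two. For large $K_1$, we can therefore choose $N$ so that $\lambda_1\in[K_0\lambda,4K_0\lambda]$ throughout $\mathcal B$.

Start from $\zeta=1$, $(u,v)=p$, and $f^{(3)}>0$, where $(p,s)\in\mathcal B$, $|h_0|\le\sqrt{\chi_0}$, and $\|w_0\|\le1$. While the states are regular, (4.4) gives $h_{i+2}=h_i+O(\delta\chi_0)$. Since $N=O(1/\delta)$, we obtain for $i\le N$

$$h_i=(-1)^ih_0+O(\chi_0),\qquad\Delta_i=\Delta'+O(\delta\sqrt{\chi_0}).$$

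Induction and the Gronwall inequality now show that these states are all regular and that

$$p_N:=(u_N,v_N)=\varphi_s(p)+O(\sqrt{\chi_0}).$$

Because $N$ is odd, for small $\chi_0$ the continuous map

$$\big((p,s),h_0,w_0\big)\mapsto\big((p,s)-L^{-1}(p_N-p),\ \tfrac12(h_0+h_N),\ w_N\big)$$

sends $\mathcal B\times[-\sqrt{\chi_0},\sqrt{\chi_0}]\times\{\|w\|\le1\}$ into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, the state after $N$ steps is a positive multiple of the initial state, up to the sign of $x^{(3)}$. The iteration commutes with positive scalings and with this change of sign. Hence all later states are regular too. □

*Proof of Theorem 2.2.* Theorem 2.1 gives $1/(1-\rho_*)\le2T$, which implies the upper bound.

For the lower bound, first take $A=\lambda_0\hat A$, which is allowed by (1.2). All three rules are then constant, with $\vartheta\le c/\lambda_0^2$. Theorem 2.3 yields

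$$\frac1{1-\rho_*}\ge\max\Big\{\frac{\kappa_2}2,\frac{\lambda_0^2}c\Big\}.$$

This proves the lower bound if $\kappa_1<K_1$. It also does so if $c\kappa_2<K_1\lambda^2$, because then $\kappa_1^2\kappa_2<K_1\lambda_0^2/c$.

In the remaining case $\lambda_0^2/c\le\kappa_1^2\kappa_2$, and Lemma 4.3 applies. On the runs it provides, (4.3) holds at every step with $\delta\le4K_0/\kappa_1$. Since $E_i$ is at least a fixed positive multiple of $\zeta_i$,

$$\liminf_{i\to\infty}E_i^{1/i}\ge1-O\Big(\frac1{\kappa_1^2\kappa_2}\Big).$$

Taking $K\ge K_1$ sufficiently large completes the proof. □

We close by comparing (2.2) with well-chosen fixed parameters, using an eigenvalue argument of a familiar kind (cf. [2], [12]). Scale the preconditioners and change variables so that $\kappa_1^{-1}I\le A\le I$ and $\kappa_2^{-1}I\le B^tB\le I$, and take $\omega_i=\theta_i\tau_i=1$. Every eigenvalue $\mu$ of this linear iteration differs from one and satisfies

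$$\mu^2-(2-a-b)\mu+1-a=0,$$

where $a\in[\kappa_1^{-1},1]$ and $b\in[0,1]$ are Rayleigh quotients of $A$ and $BB^t$. So either $|\mu|^2\le1-\kappa_1^{-1}$, or $\mu$ is real and $1-\kappa_1^{-1}<\mu<1$. In the second case $A_\mu=A-(1-\mu)I$ satisfies $0<A_\mu\le\mu I$, and the eigenvector obeys $(1-\mu)y=\mu B^tA_\mu^{-1}By$. Hence $1-\mu\ge\kappa_2^{-1}$.

Well-scaled fixed parameters thus need asymptotically $O(\kappa_1+\kappa_2)$ iterations per digit. By Theorem 2.2, when $\kappa_2\ge\max\{\kappa_1,\lambda^2/c\}$ and $c\le1/2$, the worst case of Algorithm 2.1 under (R1)–(R3) exceeds this bound by a factor of order $\kappa_1^2$. In that range, neither the constant $c$ nor the scaling of $\hat A$ affects the order of the loss.
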